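# Distributed Matching Beyond Factor Two with One Greedy Matching per Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assadi, Bateni and Mirrokni showed that greedy matchings form a $(2+\varepsilon)$-approximate randomized composable coreset for maximum weight matching, if all machines scan the edges in the same order and each edge is copied to $O(\varepsilon^{-1}\log(1/\varepsilon))$ machines. We show that the machines do better when they disagree. Send each edge to just one of $k$ machines at random, and let each machine run greedy in an order given by its own random vertex scores. In general graphs, the union of the $k$ matchings contains, in expectation, a $(3/2+O(k^{-1/2}))$-approximate maximum matching, and a $(5/3+O(k^{-1/2}))$-approximate one when the edges are weighted. The constant $3/2$ is tight for this coreset. It was previously obtained with $n\cdot\mathrm{poly}(\log n/\varepsilon)$ edges per machine, whereas we send at most $n/2$. With $O(1/\varepsilon)$ greedy matchings per machine and $k=\Omega(\varepsilon^{-2})$, the weighted ratio also becomes $3/2+\varepsilon$.

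## 1 Introduction

A simple way to find a large matching in a graph that does not fit on one machine is to scatter its edges at random, let every machine select a few of them, and solve the problem on the union of the selections. The selections are called *randomized composable coresets*. The method takes two rounds of MapReduce.

Assadi, Bateni and Mirrokni [2] showed that each machine may simply select its greedy matching, and ran the resulting algorithm on graphs with hundreds of billions of edges. Their ratio of $2+\varepsilon$ rests on two design choices: edges are replicated, and all machines use one consistent order.

With a consistent order, the factor $2$ cannot be improved. Attach a pendant edge to every vertex of $K_{N,N}$, with $N$ much larger than the number of machines, and put the pendant edges last. Every machine matches almost all of $K_{N,N}$ before reaching them. The coresets then contain a matching of size only $N+o(N)$, against an optimum of $2N$.

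In this example all machines make the same mistake. This suggests a question: *is the factor two the price of sending a greedy matching, or only the price of consistency?* We show that it is the latter, and that replication is unnecessary as well.

### 1.1 Background and Related Work

Randomized composable coresets were introduced by Mirrokni and Zadimoghaddam [17] and first applied to matchings by Assadi and Khanna [3]. Table 1 lists the closest results.

**Table 1.** Coresets for matching. Multiplicity is the expected number of machines that receive an edge. In our rows, $o(1)$ stands for $O(k^{-1/2})$.

| Reference | Coreset | Graphs | Size | Multiplicity | Ratio |
|---|---|---|---|---|---|
| [1, 3] | maximum matching | unweighted | $n/2$ | $1$ | $3+o(1)$ |
| [14] | matching skeleton | unweighted bipartite | $n-1$ | $1$ | $2+o(1)$ |
| [1] | edge-degree constrained subgraph (EDCS) | unweighted | $n\,\mathrm{poly}(\log n/\varepsilon)$ | $1$ | $3/2+\varepsilon$ |
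| [2] | greedy matching | weighted | $n/2$ | $O(\varepsilon^{-1}\log\frac1\varepsilon)$ | $2+\varepsilon$ |
| **This paper** | greedy matching | unweighted | $n/2$ | $1$ | $3/2+o(1)$ |
| **This paper** | greedy matching | weighted | $n/2$ | $1$ | $5/3+o(1)$ |
| **This paper** | $t$ greedy matchings | weighted | $tn/2$ | $1$ | $3/2+O(1/t)+o(1)$ |

Kapralov, Maystre and Tardos [14] sought a very small coreset without replication, and obtained the ratio $2+o(1)$ with a forest. For weighted graphs, Hashemi and Wrzos-Kaminska [12] combined the EDCS with a reduction of Bernstein, Dudeja and Langley [6] to obtain $3/2+\varepsilon$ in random-order streams. Their space bound carries a factor $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ and logarithms of $n$ and of the weight range. Farhadi, Hajiaghayi and Mahdavi [11] recently reached $1+\varepsilon$ in random-order streams. Their algorithm uses the edges selected so far to decide which later edges to keep, which machines working simultaneously cannot do.

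The greedy rule we use is not new. Without weights it is Ranking [16], studied on general graphs in [8]. Perturbed weights were used for oblivious matching by Tang, Wu and Zhang [18]. Our order is an instance of the Quadratic Ranking of Huang, Sun, Wu and Zhao [13]. These works bound the value of one run on the whole graph. Here each run sees a $1/k$ fraction of the edges and may be far from optimal, so we need a different analysis.

### 1.2 Our Contribution

Each machine draws an independent uniform score $s_v\in(0,1)$ for every vertex. It then runs greedy on its edges in decreasing order of $w(uv)s_us_v$. Theorem 1 proves the ratios in Table 1 for this coreset, and Theorem 2 gives the resulting MapReduce algorithms. The bounds hold in general graphs, with no assumption on the weight range or the size of the optimum. As a by-product, the original coreset of [2] is $(2+O(k^{-1/2}))$-approximate without replication (Corollary 3.4).

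**Comparison with prior work.**

- For unweighted graphs we reach $3/2$, the best ratio we know of in the literature for coresets of near-linear size, with **a single matching computed by one sort and one scan**. For a single matching without replication, the previous ratio was $3+o(1)$.
- For weighted graphs we improve **both the ratio and the multiplicity** of [2], with the same coreset size and the same kind of local computation.

Appendix A shows that $3/2$ is tight for our coreset. It also shows that, with weights, a single run has ratio at least $35/23>3/2$. The exact constant in $[35/23,\,5/3]$ remains open.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges and positive weights $w$, and $\mathrm{opt}(G)$ is the maximum weight of a matching. For $z\in\mathbb R_{\ge0}^E$, put $w(z)=\sum_e w(e)z_e$, and call $z(v)=\sum_{e\ni v}z_e$ the *load* of $v$. We write $x^+=\max\{x,0\}$. Constants hidden by $O(\cdot)$ are absolute.

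**Fractional matchings.** It is standard that $w(z)\le 2\,\mathrm{opt}(G)$ if all loads are at most $1$. We also use the following well-known fact.

**Fact 2.1.** *If all loads of $z$ are at most $1$ and all entries are at most $\eta$, then the support of $z$ contains a matching of weight at least $w(z)/(1+\eta)$.*

Indeed, an odd set of $r$ vertices spans value at most $\min\{r/2,\eta\binom r2\}\le(1+\eta)(r-1)/2$. So $z/(1+\eta)$ satisfies Edmonds' description of the matching polytope [10].

**Greedy algorithm.** Given $\Gamma\subseteq E$ and scores $s\in(0,1)^V$, the *priority* of an edge $uv$ is $w(uv)s_us_v$. The algorithm $\mathsf{Greedy}(\Gamma,s)$ scans $\Gamma$ by decreasing priority and takes each edge whose endpoints are both unmatched. Scores are always independent and uniform, so ties have probability zero and we ignore them. Deleting an edge that greedy rejects does not change its output.

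**MapReduce framework.** Machines with bounded memory compute locally and exchange messages between synchronous rounds [15]. We count rounds as in [2].

### 2.1 Randomized Composable Coresets

A *random $k$-partition* $G_1,\dots,G_k$ sends every edge independently to one uniformly random machine. Thus each $G_i$ is a *sample* of $E$, by which we always mean a subset containing each edge independently with probability $1/k$.

Machine $i$ has private randomness $\rho_i$. The $\rho_i$ are i.i.d. and independent of the partition. The machine outputs $C(G_i,\rho_i)\subseteq G_i$, and we put $H=\bigcup_i C(G_i,\rho_i)$. The coreset has ratio $R$ if $R\cdot\mathbb E[\mathrm{opt}(H)]\ge\mathrm{opt}(G)$.

The parts $G_i$ are not independent, but averages over them still concentrate.

**Fact 2.2.** *For $k\ge2$ and any bounded function $F$,*
$$\mathrm{Var}\Big(\frac1k\sum_iF(G_i,\rho_i)\Big)\le\frac2k\,\mathrm{Var}\,F(G_1,\rho_1).$$

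*Proof.* Expand $\mathbb E_\rho F(\Gamma,\rho)$ in the orthonormal basis $\chi_S(\Gamma)=\prod_{e\in S}\frac{k\mathbf 1[e\in\Gamma]-1}{\sqrt{k-1}}$. For $i\ne j$, the expectation of $\chi_S(G_i)\chi_T(G_j)$ is $(-1/(k-1))^{|S|}$ if $S=T$, and zero otherwise. Hence any two distinct summands have covariance at most $\mathrm{Var}\,F(G_1,\rho_1)/(k-1)$. ∎

## 3 A Perturbed Greedy Coreset for Matching

In $\mathsf{ScoreCoreset}_t$, machine $i$ draws $t$ independent score vectors and outputs the union of the $t$ greedy matchings of $G_i$ that they define. The output has at most $tn/2$ edges.

**Theorem 1.** *On a random $k$-partition of any graph $G$, $\mathsf{ScoreCoreset}_t$ satisfies*
$$\mathbb E[\mathrm{opt}(H)]\ge\big(\alpha-O(k^{-1/2})\big)\,\mathrm{opt}(G),$$
*where*

- *(a) $\alpha=2/3$ if $t=1$ and $G$ is unweighted;*
- *(b) $\alpha=3/5$ if $t=1$ and the weights are arbitrary;*
- *(c) $\alpha=2/3-1/(2t)$ for any $t\ge1$ and arbitrary weights.*

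**Notation.** We may assume that $k$ exceeds a large absolute constant. Fix a maximum weight matching $M^*$. The next definition is adapted from [2].

**Definition (Free edges).** An edge $f\in M^*$ is *free* for $(\Gamma,\rho)$ if $f\in C(\Gamma\cup\{f\},\rho)$. We write $q_f$ for the probability that $f$ is free on a given machine.

Whether $f$ is free does not depend on whether $f\in\Gamma$. The edge $f$ reaches $H$ exactly when it is sent to a machine on which it is free.

**Overview.** Consider an unweighted graph and one run. Let every matched vertex offer its partner a *payment* of $2/3$ times its own score. A payment is fractional value placed on their common edge. Each vertex then pays at most $1/3$ in expectation.

An edge $f=uv$ of $M^*$ is blocked at $u$ when the partner of $u$ has a higher score than $v$. If that partner's score were independent of $s_v$, the probability of this event would equal the partner's expected score. So $u$ and $v$ would together be offered at least $\frac23(1-q_f)$ in expectation. Let them accept exactly this much, and put value $\frac23q_f$ on $f$ itself. Every edge of $M^*$ now collects $2/3$, and every expected load is at most $2/3+1/3=1$. The bounds on what a vertex pays and on what a blocked edge receives play the roles of the two defining conditions of an EDCS [7].

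Three steps turn this into a proof. Lemma 3.1 shows that a solution which is feasible in expectation on one machine can be realized inside $H$. Lemma 3.2 supplies the missing independence. Lemma 3.3 chooses the payments, including for weighted graphs.

The first lemma holds for any coreset rule $C$. A *local solution* is a map $(\Gamma,\rho)\mapsto z(\Gamma,\rho)\in\mathbb R_{\ge0}^E$ such that:

- **(Z1)** $z(\Gamma,\rho)$ is supported on $C(\Gamma,\rho)\setminus M^*$, and all its loads are at most $2$;
- **(Z2)** $z_e(\Gamma,\rho)\le z_e(\Gamma\setminus\{f\},\rho)$ whenever $e$ shares an endpoint with $f\in M^*$.

**Lemma 3.1 (Merging).** *Let $z$ be a local solution, evaluated on a random machine, and let $0\le c_f\le\min\{q_f,3/4\}$ for $f\in M^*$. Put $c_v=c_f$ if $v\in f\in M^*$, and $c_v=0$ if $M^*$ does not cover $v$. If $c_v+\mathbb E[z(v)]\le1$ for all $v$, then*
$$\mathbb E[\mathrm{opt}(H)]\ge\sum_{f\in M^*}c_fw(f)+\mathbb E[w(z)]-O(k^{-1/2})\,\mathrm{opt}(G).$$

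We prove this in Section 3.2.

Now fix $f=uv\in M^*$. Let $\Gamma$ be a sample of $E\setminus\{f\}$, and consider one run $\mathsf{Greedy}(\Gamma,s)$. If $x\in\{u,v\}$ is matched to $a$, define
$$\sigma_x=s_a,\qquad \omega_x=w(xa)/w(f),\qquad Y_x=\omega_x\sigma_x.$$
If $x$ is unmatched, all three are zero. Let $\mathcal A$ be the event that this run would take $f$ if $f$ were added. Comparing priorities gives
$$\mathcal A=\{s_v>Y_u\text{ and }s_u>Y_v\}.$$
The variable $Y_u$ can depend on $s_v$ through a long chain of greedy decisions. The next lemma shows that sampling makes this dependence weak.

**Lemma 3.2 (Decoupling).** *There is a function $\Delta_f(\Gamma)\ge0$ such that, for every symmetric measurable $\varphi:(0,1)^2\to[0,1]$,*
$$\mathbb E[\varphi(s_u,s_v)\mathbf 1_{\mathcal A}\mid\Gamma]\ \ge\ \mathbb E[\varphi(s_u,s_v)]-\sum_{x\in\{u,v\}}\mathbb E\Big[\int_0^{\min\{1,Y_x\}}\varphi(s_x,r)\,dr\ \Big|\ \Gamma\Big]-\Delta_f(\Gamma).\tag{1}$$
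*The numbers $\delta_f=\mathbb E[\Delta_f]$ satisfy $\sum_{f\in M^*}\delta_fw(f)=O(\frac{\log k}{k})\,\mathrm{opt}(G)$.*

*Proof.* Rescale so that $w(f)=1$. Let $P$ be the run with the vertex $u$ deleted, and let $P'$ be the run with both $u$ and $v$ deleted. For a neighbor $a\ne v$ of $u$ in $G$, put $\tau_a=w(ua)s_a$. Call $a$ *open* in a run if that run does not match it by an edge of priority greater than $s_u\tau_a$.

The actual run agrees with $P$ until $u$ is matched. Hence, with $\max\emptyset=0$,
$$Y_u=\max\{\tau_a: ua\in\Gamma,\ a\text{ open in }P\}.$$
Define
$$\widehat Y_u=\max\{\tau_a: ua\in\Gamma,\ \tau_a\le k,\ a\text{ open in }P'\}.$$
This is a function of $\Gamma$ and the scores other than $s_v$.

For $r\in(0,1)$, let $N(r)$ count the neighbors $a\neq v$ with $r<\tau_a\le k$ that are open in exactly one of $P$ and $P'$. If $\widehat Y_u\le r<Y_u\le k$, or if $Y_u\le r<\widehat Y_u$, then one of these neighbors has $ua\in\Gamma$. The edges at $u$ are sampled independently of the scores and of both runs. A union bound and Markov's inequality therefore give
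$$\Pr[\widehat Y_u\le s_v<Y_u]\le\frac{\mathbb E[N(s_v)]+\mathbb E[Y_u]}{k},\qquad \Pr[Y_u\le r<\widehat Y_u]\le\frac{\mathbb E[N(r)]}k.\tag{2}$$

To bound $N(r)$, fix everything except $s_u$. This fixes $P$ and $P'$. Execute them in parallel, regarding $v$ as unavailable in $P'$ from the start. Their sets of available vertices always differ in exactly one vertex; this is the usual alternating path property of greedy (see [8]). Indeed, if the sets are $S$ and $S\cup\{b\}$, the runs can disagree only on an edge $bb'$ with $b'\in S$, after which the sets are $S$ and $S\setminus\{b'\}$.

Let $I_a$ be the set of $p>0$ such that $a$ is the differing vertex once all edges of priority above $p$ have been scanned. The sets $I_a$ are disjoint. The vertex $a$ is open in exactly one run if and only if $s_u\tau_a\in I_a$. When $r<\tau_a\le k$, this has probability
$$\frac{|I_a\cap(0,\tau_a)|}{\tau_a}\le\int_{I_a\cap(0,k)}\frac{dp}{\max\{p,r\}}.$$
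Summing over $a$ gives $\mathbb E_{s_u}[N(r)]\le1+\ln(k/r)$. This also applies to $r=s_v$, which has been fixed. So by (2), the variable
$$R_u=\mathbf 1[\widehat Y_u\le s_v<Y_u]+\int_0^1\mathbf 1[Y_u\le r<\widehat Y_u]\,dr$$
has expectation at most $(4+2\ln k+\mathbb E[Y_u])/k$. Define $R_v$ symmetrically, and put $\Delta_f(\Gamma)=\mathbb E[R_u+R_v\mid\Gamma]$.

We have $\mathbf 1_{\mathcal A}\ge1-\mathbf 1[s_v<Y_u]-\mathbf 1[s_u<Y_v]$. In $\mathbb E[\varphi(s_u,s_v)\mathbf 1[s_v<Y_u]\mid\Gamma]$, replace $Y_u$ by $\widehat Y_u$, integrate over $s_v$, and replace $\widehat Y_u$ by $Y_u$ again. The two replacements cost at most the two terms of $R_u$. Doing the same for $v$ proves (1).

Finally, in the original scale, $w(f)\mathbb E[Y_u]$ is at most the expected weight matched at $u$ on a sample of $E$, conditioned on $f$ not being sampled. This is at most twice the unconditional expectation. The unconditional expectations sum over all vertices to at most $2\,\mathrm{opt}(G)$, which gives the bound on $\sum_f\delta_fw(f)$. ∎

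We now choose the payments. Fix the function
$$d(s)=\tfrac23\ \text{ in cases (a) and (c)},\qquad d(s)=\tfrac45-\tfrac3{10}s\ \text{ in case (b)}.$$
A vertex of score $s$ may receive at most $\sigma\, d(s)$ from a partner of score $\sigma$. This product form resembles the gain sharing of [13], although here it defines primal values rather than dual ones. An endpoint $x$ of $f$ then pays, in expectation, at most
$$\beta_x=\mathbb E[s_x\,d(\sigma_x)]\in[\tfrac14,\tfrac25].$$
Once this much capacity is set aside, the edges of $M^*$ can be treated separately.

> **The program of $f=uv$.** Choose $c_f\in[0,q_f]$ and, for $x\in\{u,v\}$, a function $\pi_x(s,\sigma,\omega)\in[0,\sigma\,d(s)]$. Write $\pi_x$ for its value at $(s_x,\sigma_x,\omega_x)$.
>
> **Maximize** $\ c_f+\mathbb E[\omega_u\pi_u]+\mathbb E[\omega_v\pi_v]$
>
> **subject to** $\ c_f+\mathbb E[\pi_x]\le1-\beta_x\ $ for $x\in\{u,v\}$.

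**Lemma 3.3.** *In each case of Theorem 1, the supremum of this program is at least $\alpha-\delta_f$.*

*Proof.* The objective and the two constraints are linear on a convex domain, and the zero solution satisfies both constraints strictly. By Lagrange duality, the supremum equals the minimum over $\lambda_u,\lambda_v\ge0$ of
$$D=\sum_x\lambda_x(1-\beta_x)+(1-\lambda)^+q_f+\sum_x\mathbb E\big[d(s_x)\,\sigma_x(\omega_x-\lambda_x)^+\big],$$
where $\lambda=\lambda_u+\lambda_v$. If $\lambda\ge1$, the first sum is at least $\alpha$, since $\beta_x=1/3$ in cases (a) and (c) and $\beta_x\le2/5$ in case (b). So assume $\lambda<1$. We will use
$$Y_x\le\lambda_x\sigma_x+\sigma_x(\omega_x-\lambda_x)^+.\tag{3}$$

*Case (a).* Here $\omega_x\in\{0,1\}$, so $\sigma_x(\omega_x-\lambda_x)^+\ge(1-\lambda)Y_x$. Taking $\varphi=1$ in (1) gives $q_f+\mathbb E[Y_u+Y_v]\ge1-\delta_f$. Hence
$$D\ge\tfrac23\lambda+\tfrac23(1-\lambda)\big(q_f+\mathbb E[Y_u+Y_v]\big)\ge\tfrac23-\delta_f.$$

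*Case (b).* Put $\gamma=\min\{\frac12,1-\lambda\}$ and $\eta=\min\{\frac3{10},(\frac12-\lambda)^+\}$, and define
$$\varphi(s,r)=\gamma+\eta(1-\max\{s,r\}),\qquad\nu(s)=\gamma+\eta(1-s).$$
Then $\varphi(s,r)\le\nu(s)\le\min\{d(s),1-\lambda\}$, and $\varphi$ has mean $\gamma+\eta/3$. By (1),
$$(1-\lambda)q_f\ge\gamma+\eta/3-\sum_x\mathbb E[\nu(s_x)Y_x]-\delta_f.$$
Substitute this into $D$, and use (3) and $\nu\le d$, to get
$$D+\delta_f\ge\lambda+\gamma+\eta/3-\sum_x\lambda_x\,\mathbb E\big[s_xd(\sigma_x)+\sigma_x\nu(s_x)\big].$$
For $\sigma\in[0,1]$ we have $s\,d(\sigma)+\sigma\nu(s)\le\frac45s+(\nu(s)-\frac3{10}s)^+$. Since $s_x$ is uniform,
$$D+\delta_f\ge\tfrac35\lambda+\gamma+\eta/3-\lambda K,\qquad K=\int_0^1\big(\nu(s)-\tfrac3{10}s\big)^+ds.$$
The right-hand side is at least $3/5$ in each of the following ranges.

| Range of $\lambda$ | $\gamma$ | $\eta$ | $K$ | Right-hand side |
|---|---|---|---|---|
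| $[0,\frac15]$ | $\frac12$ | $\frac3{10}$ | $\frac12$ | $\frac35+\frac\lambda{10}$ |
| $[\frac15,\frac12]$ | $\frac12$ | $\frac12-\lambda$ | $\frac35-\frac\lambda2$ | $\frac23-\frac\lambda3+\frac{\lambda^2}2\ge\frac{11}{18}$ |
| $[\frac12,\frac7{10}]$ | $1-\lambda$ | $0$ | $\frac{17}{20}-\lambda$ | $1-\frac54\lambda+\lambda^2\ge\frac{39}{64}$ |
| $[\frac7{10},1)$ | $1-\lambda$ | $0$ | $\frac53(1-\lambda)^2$ | $\frac35+(1-\lambda)\big(\frac25-\frac53\lambda(1-\lambda)\big)$ |

In the last row we use $\lambda(1-\lambda)\le0.21$.

*Case (c).* Let $q(\Gamma)=\Pr[\mathcal A\mid\Gamma]$ and $h(q)=1-(1-q)^t$. The $t$ runs are independent given $\Gamma$, so $q_f=\mathbb E[h(q(\Gamma))]$. Put
$$q'=\min\{q(\Gamma),1-\lambda\},\qquad B=\sum_x\mathbb E[\sigma_x(\omega_x-\lambda_x)^+\mid\Gamma].$$
By (1) with $\varphi=1$, together with (3), we have $q'+B+\Delta_f\ge1-\lambda$. Since $h$ is increasing and concave with $h(0)=0$,
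$$(1-\lambda)h(q(\Gamma))\ge q'\,h(1-\lambda)\ge q'-(1-\lambda)\lambda^t\ge q'-\tfrac1{2t}.$$
Therefore $D\ge\frac23\lambda+\frac23\mathbb E[q'+B]-\frac1{2t}\ge\frac23-\frac1{2t}-\delta_f$. ∎

*Proof of Theorem 1.* For each $f\in M^*$, choose a feasible solution of its program with value at least $\alpha-\delta_f-1/k$. Since $\beta_x\ge1/4$, we have $c_f\le3/4$. For a vertex $a$ covered by $M^*$, let $f_a$ be its edge in $M^*$.

Given one run with scores $s$ and output $M$, assign to each edge $ab\in M\setminus M^*$ the value
$$\pi_a\big(s_a,s_b,w(ab)/w(f_a)\big)+\pi_b\big(s_b,s_a,w(ab)/w(f_b)\big),$$
omitting the term of an endpoint that $M^*$ does not cover. All other edges get zero. Let $z$ be the average of these vectors over the $t$ runs of the machine.

Property (Z1) holds because $d\le4/5$. For (Z2), a run that takes $ab\notin M^*$ does not take $f_a$, so deleting $f_a$ leaves its output unchanged.

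Let $x\in f\in M^*$. A run that takes $f$ puts no load on $x$. Any other run has the same output as the run without $f$, and puts load at most $\pi_x+s_xd(\sigma_x)$ on $x$. Thus $\mathbb E[z(x)]\le\mathbb E[\pi_x]+\beta_x\le1-c_f$. A vertex not covered by $M^*$ has load at most $4/5$.

Finally, $f$ is absent from the machine with probability $1-1/k$, independently of the run without $f$. So the payments to $x$ contribute at least $(1-1/k)\,w(f)\,\mathbb E[\omega_x\pi_x]$ to $\mathbb E[w(z)]$. It follows that
$$\sum_fc_fw(f)+\mathbb E[w(z)]\ge\Big(1-\frac1k\Big)\sum_f\Big(\alpha-\delta_f-\frac1k\Big)w(f).$$
Lemmas 3.1 and 3.2 complete the proof. ∎

Lemma 3.1 also removes replication from the algorithm of [2].

**Corollary 3.4.** *If each machine of a random $k$-partition outputs its greedy matching in a fixed order of non-increasing weight, then $\mathbb E[\mathrm{opt}(H)]\ge(1/2-O(k^{-1/2}))\,\mathrm{opt}(G)$.*

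*Proof.* Take $c_f=q_f/2$. On a machine with output $M$, let $\kappa_v=1/2$ if $v$ lies on a free edge of $M^*$, and $\kappa_v=1$ otherwise. Put $z_{ab}=\kappa_a\kappa_b$ on $M\setminus M^*$. The matching $M$ determines which edges are free, so (Z2) holds as above. Also $\mathbb E[z(v)]\le\mathbb E[\kappa_v]=1-c_v$.

Charge each non-free edge of $M^*$ to an adjacent edge of $M$ that is at least as heavy. An edge charged $j\in\{1,2\}$ times has value at least $j/2$. Hence $\mathbb E[w(z)]\ge\frac12\sum_f(1-q_f)w(f)$, and Lemma 3.1 applies. ∎

### 3.1 MapReduce Algorithms for Matching

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are two-round MapReduce algorithms that send each input edge to a single machine and achieve, in expectation:*

- *ratio $3/2+\varepsilon$ for maximum matching, and $5/3+\varepsilon$ for maximum weight matching, with memory $O(\sqrt{mn}+n/\varepsilon^2)$ per machine;*
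- *ratio $3/2+\varepsilon$ for maximum weight matching, with memory $O(\sqrt{mn/\varepsilon}+n/\varepsilon^3)$ per machine.*

*The memory bounds hold with high probability.*

*Proof.* Use $\mathsf{ScoreCoreset}_t$ with $t=1$ or $t=\Theta(1/\varepsilon)$, on $k=\max\{\lceil\sqrt{m/(tn)}\rceil,\Theta(\varepsilon^{-2})\}$ machines. By a Chernoff bound, every machine receives $O(m/k+n)$ edges with high probability. One machine collects the at most $ktn/2$ edges of $H$ and runs the $(1-\varepsilon')$-approximation algorithm of Duan and Pettie [9], with $\varepsilon'=\Theta(\varepsilon)$. Theorem 1 gives the ratios. ∎

### 3.2 Proof of Lemma 3.1

We reserve a random part of $M^*$ and rescale the average of the machines' local solutions on the remaining vertices. This follows the treatment of crucial and non-crucial edges in stochastic matching [4, 5]. Here the reserved edges and the local solutions come from the same partition, and we must control the dependence between them.

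The main term of the lemma is at most $2\,\mathrm{opt}(G)$, so we may assume that $k$ is large. For each vertex that $M^*$ does not cover, add to $M^*$ a dummy pendant edge $f$ with $w(f)=c_f=0$, which the machines ignore. Every vertex $v$ now lies on an edge $f_v\in M^*$. Write $z^i=z(G_i,\rho_i)$.

**Reservations.** Generate the partition by drawing independent uniform variables $U_e\in(0,k]$ and sending $e$ to machine $\lceil U_e\rceil$. For $f\in M^*$, let $J_f$ be the set of machines on which $f$ is free. It does not depend on $U_f$.

List the intervals $(i-1,i]$ with those of $J_f$ first, each group in increasing order. Let $A_f$ be the initial part of this list of total length $c_fk$. Call $f$ *reserved* if $U_f\in A_f$. By Fact 2.2 and $c_f\le q_f$,
$$\Pr[f\text{ is reserved and }f\in H]=\mathbb E\big[\min\{c_f,|J_f|/k\}\big]\ge c_f-O(k^{-1/2}).\tag{4}$$

Put $\psi_v=0$ if $f_v$ is reserved, and $\psi_v=1/(1-c_v)\le4$ otherwise. Define
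$$y_{ab}=\psi_a\psi_b\cdot\frac1k\sum_iz^i_{ab}.$$
This vector is supported on $H$ and avoids the endpoints of reserved edges. Its entries are at most $32/k$, because each edge is on one machine.

**Claim 3.5.** *Let $i,j$ be machines, possibly equal.*

1. *If $e\ni b$, then $\mathbb E\big[z^i_e\mathbf 1[f_b\in G_j]\big]\le\mathbb E[z^i_e]/(k-1)$.*
2. *Let $f_a\ne f_b$, and let $\mathcal E$ be the event that neither edge is sent to $i$ or $j$. For any bounded $X\ge0$ determined by $(G_i,\rho_i,G_j,\rho_j)$,*
$$\mathbb E[X\psi_a\psi_b\mathbf 1_{\mathcal E}]\ge(1-O(1/k))\,\mathbb E[X\mathbf 1_{\mathcal E}],\qquad \mathbb E[X(\psi_a-1)(\psi_b-1)\mathbf 1_{\mathcal E}]\le O(1/k)\,\mathbb E[X].$$

*Proof.* For part 1, let $\tilde z=z_e(G_i\setminus\{f_b\},\rho_i)$, which is independent of $U_{f_b}$. By (Z2), the left-hand side is at most $\mathbb E[\tilde z]/k$. Also $\mathbb E[z^i_e]\ge(1-1/k)\mathbb E[\tilde z]$.

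For part 2, write $f=f_a$ and $g=f_b$, and condition on everything except $U_f$ and $U_g$. Changing $U_g$ changes the input of at most two machines, so it moves at most two intervals in the list of $f$. It therefore changes $A_f$ by a set of measure at most $4$.

Let $A_f^\circ$ be the value of $A_f$ when $U_g=k$, and define $A_g^\circ$ symmetrically. Using these sets in place of $A_f$ and $A_g$ gives independent variables $\psi_a^\circ,\psi_b^\circ\in[0,4]$ of mean $1$. Except with probability $12/k$, they equal $\psi_a,\psi_b$ and $\mathcal E$ holds. So the conditional expectations of $\psi_a\psi_b\mathbf 1_{\mathcal E}$ and $(\psi_a-1)(\psi_b-1)\mathbf 1_{\mathcal E}$ are within $O(1/k)$ of $1$ and $0$, respectively.

On $\mathcal E$, the variable $X$ equals its value $\tilde X$ with $f$ and $g$ deleted, and the conditioning fixes $\tilde X$. Both bounds now follow from $\mathbb E[X\mathbf 1_{\mathcal E}]\le\mathbb E[\tilde X]\le2\,\mathbb E[X]$. ∎

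Applying both parts with $j=i$ and $X=z^i_{ab}$ gives
$$\mathbb E[w(y)]\ge(1-O(1/k))\,\mathbb E[w(z)].\tag{5}$$

**Overloads.** Fix a vertex $a$ and a threshold $\theta>0$. Let $L_a(\theta)$ be the load that $y$ puts on $a$ through edges of weight at least $\theta$. Let $\mu_a(\theta)$ be the corresponding expected load of $z$.

**Claim 3.6.** $\mathbb E[(L_a(\theta)-1)^+]=O(\mu_a(\theta)/\sqrt k)$.

*Proof.* Write $\mu=\mu_a(\theta)$, so that $\mu\le1-c_a$. Below, $b$ and $b'$ range over the vertices joined to $a$ by an edge outside $M^*$ of weight at least $\theta$. Put
$$X_i=\sum_bz^i_{ab}\le2,\qquad T_i=\sum_bz^i_{ab}(\psi_b-1),\qquad\Lambda=\frac1k\sum_i(X_i+T_i).$$
Then $L_a(\theta)=\psi_a\Lambda$ and $\mathbb E[X_i]=\mu$. We first show that
$$\mathbb E[(\Lambda-\mu)^2]=O(\mu/k).\tag{6}$$
By Fact 2.2, the variance of $\frac1k\sum_iX_i$ is at most $4\mu/k$. So it suffices to prove $\mathbb E[(\sum_iT_i)^2]=O(k\mu)$.

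Since $|T_i|\le3X_i$, the diagonal terms contribute $O(k\mu)$. The other terms are
$$z^i_{ab}\,z^j_{ab'}\,(\psi_b-1)(\psi_{b'}-1),\qquad i\ne j.$$

- *Terms with $f_b=f_{b'}$.* Given $b$, there are at most two choices of $b'$. For each, $\sum_jz^j_{ab'}\le2$, since the edge $ab'$ is on one machine. These terms total $O(\sum_iX_i)$, which has expectation $O(k\mu)$.
- *Terms with $f_b\ne f_{b'}$, on the event that neither edge is in $G_i\cup G_j$.* By Claim 3.5(2), their expected sum for fixed $i,j$ is at most $O(1/k)\,\mathbb E[X_iX_j]=O(\mu/k)$.
- *Terms with $f_b\ne f_{b'}$, outside that event.* For fixed $i,j$, their sum is at most
$$18\sum_bz^i_{ab}\mathbf 1[f_b\in G_i\cup G_j]+18\sum_{b'}z^j_{ab'}\mathbf 1[f_{b'}\in G_i\cup G_j].$$
This has expectation $O(\mu/k)$ by Claim 3.5(1).

Summing over $i,j$ proves (6).

Now $(L_a(\theta)-1)^+\le4(\Lambda-(1-c_a))^+$. If $\mu\ge1/8$, this is at most $4|\Lambda-\mu|$, whose expectation is $O(\sqrt{\mu/k})=O(\mu/\sqrt k)$. If $\mu<1/8$, then $1-c_a\ge\mu+1/8$. The inequality $(r-1/8)^+\le2r^2$ and (6) then bound the expectation by $O(\mu/k)$. ∎

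**Rounding.** At every vertex $a$, keep one unit of $y$-value on the heaviest incident edges and mark any excess. The marked value has weight $\int_0^\infty(L_a(\theta)-1)^+d\theta$. Reduce each edge by the larger of the amounts marked at its endpoints. All loads are now at most $1$. By Claim 3.6, the expected loss in weight is at most
$$O(k^{-1/2})\sum_a\int_0^\infty\mu_a(\theta)\,d\theta=O(k^{-1/2})\,\mathbb E[w(z)].$$

By (5) and Fact 2.1 with $\eta=32/k$, the support of $y$ contains a matching of expected weight at least $(1-O(k^{-1/2}))\,\mathbb E[w(z)]$. It avoids the endpoints of all reserved edges, so we can add the reserved edges that lie in $H$. The lemma follows from (4) and $\mathbb E[w(z)]\le2\,\mathrm{opt}(G)$. ∎

## A Tightness of Our Analysis

**Theorem 3.** *Fix $k$ and $t$. There are unweighted bipartite graphs on which $\mathsf{ScoreCoreset}_t$ has*
$$\mathbb E[\mathrm{opt}(H)]\le\big(\tfrac23+O(t/k)\big)\,\mathrm{opt}(G),$$
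*and weighted bipartite graphs on which $\mathsf{ScoreCoreset}_1$ has*
$$\mathbb E[\mathrm{opt}(H)]\le\big(\tfrac{23}{35}+O(1/k)\big)\,\mathrm{opt}(G).$$

*Proof.* We use the familiar six-layer graph, a version of which appears in [14]. Take layers $V_1,\dots,V_6$ of size $N$, where $N\to\infty$, with the following edges:

- perfect matchings of weight-$W$ edges between $V_1,V_2$ and between $V_5,V_6$, where $W\ge1$ (the *outer* edges);
- a perfect matching of unit-weight edges between $V_3,V_4$ (the *middle* edges);
- complete bipartite graphs of unit-weight edges between $V_2,V_3$ and between $V_4,V_5$.

The outer and middle edges form a matching $M^*$ of weight $(2W+1)N$.

Let $x$ lie in one of the complete bipartite graphs, with its own side $S$ and opposite side $S'$. Let $f$ be its edge in $M^*$, and consider a run on a sample of $E\setminus\{f\}$. We claim that, with probability $1-o(1)$, either $s_x\le2/k$ or $x$ is matched at priority greater than $s_x(s_x-2/k)$.

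Consider the run with $x$ deleted, and suppose $s_x>2/k$. By the uniform law of large numbers, the following hold with probability $1-o(1)$, up to additive errors $o(N)$:

- $(1-s_x+2/k)N$ vertices of $S'$ have score above $s_x-2/k$;
- $(1-s_x)N$ vertices of $S$ have score above $s_x$;
- $N/k$ vertices of $S'$ have their edge of $M^*$ in the sample.

A vertex $a\in S'$ that is matched before the turn of $xa$ is matched either through $M^*$ or to a vertex of $S$ with score above $s_x$. So at least $N/k-o(N)$ vertices of the first kind are still available at their turn. The edges at $x$ are sampled independently of this run, so one of these vertices is joined to $x$ with probability $1-o(1)$. This proves the claim.

Outside an event of probability $o(1)$, a run therefore takes a middle edge $uv$ only if $|s_u-s_v|\le2/k$. So a middle edge lies in $H$ with probability at most $4t/k+o(1)$. Likewise, a run takes an outer edge $xv$, with $v$ the leaf, only if $Ws_v\ge s_x-2/k$. For $t=1$, such an edge lies in $H$ with probability at most $1-\frac1{2W}+\frac2k+o(1)$.

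Every edge other than a middle edge meets $V_2\cup V_5$. Hence
$$\mathrm{opt}(H)\le2N+(W-1)\cdot\#\{\text{outer edges in }H\}+\#\{\text{middle edges in }H\}.$$
Taking $W=1$ and $N$ large gives the first bound. Taking $W=5/4$ and $t=1$ gives $\mathbb E[\mathrm{opt}(H)]\le(\frac{23}{10}+O(1/k))N$, while $\mathrm{opt}(G)\ge\frac72N$. This gives the second. ∎
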